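# Randomized Outlier Identification without a Common Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized robust PCA locates the outlying columns of an $N_1\times N_2$ matrix from a number of linear observations that does not depend on $N_1$. It does so by compressing every column with the same random matrix. This paper asks how much of the saving survives when the columns belong to agents who draw their matrices independently. For inliers in general position in an $r$-dimensional subspace and $N_1\ge N_2$, the optimal total number of observations is shown to be
$$\Theta\big(r\,N_1^{r/(r+1)}N_2^{1/(r+1)}\big),$$
with absolute constants. We also determine the value of shared randomness. With up to $K\ge r$ outliers, the first $\log_2K$ shared bits do not help, and each further bit in effect halves $N_1$. The exponent $r/(r+1)$ persists in the lower bound for noisy data with outliers at an angle of order $\sqrt{N_2/N_1}$ from the subspace.

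**Index Terms.** Robust PCA, Outlier Detection, Distributed Sketching, Random Embedding, Shared Randomness, Lower Bounds

## I. Introduction

Principal Component Analysis (PCA) fits a low-dimensional subspace to the columns of a matrix, and a few outlying columns can ruin the fit. We study the problem of locating those columns under the usual model.

**Data Model 1.** The matrix $D=L+C\in\mathbb R^{N_1\times N_2}$ satisfies the following.

1. $L$ has rank $r$, where $1\le r<N_1$. Its column space is $\mathcal U$.
2. The index set $\mathcal I$ of the non-zero columns of $C$ has at most $K$ elements, where $K\ge1$.
3. For $j\in\mathcal I$, $L_j=0$ and $C_j\notin\mathcal U$. These columns of $D$ are the outliers, and the others are the inliers.

Rahmani and Atia [1] solve this problem on a sketch, using a random embedding $\Phi$. They observe that their design suits a network in which agent $j$ holds $D_j$ and sends $\Phi D_j$ to a central unit. For sparse outliers, $O(r+\log K)$ numbers per agent suffice, however large $N_1$ is.

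This protocol uses an uncounted resource: all agents know the same $\Phi$, yet the data is independent of it. A matrix published in advance will not do, because an outlier in $\mathcal U+\ker\Phi$ passes as an inlier. Agents who draw their own matrices avoid this weakness, but their sketches are then in unrelated coordinates. We ask how many observations such agents need, and how much shared randomness restores independence of $N_1$.

### A. Notation and definitions

The inliers are in *general position* if any $r$ of them are linearly independent. As in [1], $\mu_v$ satisfies $\max_j\|V^Te_j\|^2\le r\mu_v/N_2$, where $V$ is an orthonormal basis of the row space of $L$.

**Definition 1.** A *design with $s$ shared bits* consists of a uniform seed $\omega\in\{1,\dots,2^s\}$, random matrices $\Phi_1,\dots,\Phi_{N_2}$ that are independent given $\omega$, and a decoder. The matrices may have arbitrary laws and random numbers of rows. The seed and the matrices are independent of $D$. The decoder sees $\omega$ and all pairs $(\Phi_j,\Phi_jD_j)$. The *cost* is the expected total number of rows.

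**Definition 2.** $M^\star$ is the infimum of the costs of designs that output $\mathcal I$ with probability at least $3/4$ for every $D$ that follows Data Model 1 with inliers in general position. We also set
$$\Lambda=\max\Big\{1,\ \frac{N_1}{N_2}\min\{1,K2^{-s}\}\Big\}.$$

### B. Summary of contributions

1. We give a design in which the central unit assembles a common embedding from private sketches. It applies to both outlier models of [1].
2. We prove a lower bound for all designs. For inliers in general position it matches, including the dependence on $r$. Its core is an inequality for linear relations among independent random subspaces (Lemma 5).
3. We extend the lower bound to noisy data. Without shared bits, even gross outliers require order $\sqrt{N_1N_2}$ observations.

**Table I.** Total number of linear observations for $N_1\ge N_2$.

| Sketches | Observations | Source |
|---|---|---|
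| Common random matrix | $O((r+\log K)N_2)$ | [1], sparse outliers |
| Independent, recovering all of $L$ | at least order $rN_1$ | approach of [5], [6] |
| Independent, optimal | $\Theta(rN_1^{r/(r+1)}N_2^{1/(r+1)})$ | Theorem 3 |
| $s$ shared bits, $K\ge r$ | $\Theta(rN_2\Lambda^{r/(r+1)})$ | Theorem 3 |

## II. Related Work

### A. Randomized approaches for robust PCA

Outlier Pursuit [2] and the algorithms of Hardt and Moitra [3] use uncompressed columns. The randomized methods of Li and Haupt [4] and of [1] apply one compression matrix to all columns.

Independent observations of the columns occur in robust matrix completion [5] and decentralized sketching [6]. These methods recover the low rank matrix, so they must pay for its degrees of freedom. The row space of a tall incoherent matrix can be *approximated* from about $\sqrt{N_1N_2}$ random entries [7], [8]; see also [9]. Those results concern neither exact identification nor arbitrary designs.

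### B. Private and shared randomness

Two players with private coins need $\Theta(\sqrt n)$ bits to let a referee test equality of $n$-bit strings [10]–[12]. The upper bound has one player send a row, and the other a column, of an encoded array. Algorithm 1 extends that idea, and the case $r=1$ with few agents is a real linear analogue of that result. The multi-party bounds of [13] are again of square-root type. To our knowledge, the exponent $r/(r+1)$ has not been established before. A trade-off in which each shared bit halves the dimension is known in distribution testing [14].

Several tools are borrowed. Lemma 1 is the Wronskian argument of Guruswami and Kopparty [15]. Slightly perturbed random low rank matrices serve as hard instances in [16]. The extremal subspace in Lemma 6 and the rescaling in Theorem 4 follow the ideas of critical subspaces and isotropic position [17], [3].

## III. Proposed Approach

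This section presents the algorithm and the main theorems. Sections IV and V give the analysis, and all proofs are in the appendix.

### A. Algorithm 1: private polynomial sketches

Given $\delta\in(0,1)$ and a sample size $m_1$, put $t=r+K$ and
$$n=\min\Big\{N_1,\ t+\Big\lceil\frac{tN_1}{\delta2^s}\Big\rceil\Big\},\qquad \rho=\max\Big\{1,\frac n{N_2}\Big\}^{1/(r+1)},$$
$$u=\max\{1,\lfloor\rho/e\rfloor\},\qquad P=\binom{ru}{r},\qquad h=\lceil n/P\rceil .$$
Let $\mathcal P$ be the space of polynomials $f(z,x)$ of degree less than $h$ in $z\in\mathbb R$ and total degree at most $r(u-1)$ in $x\in\mathbb R^r$. Its dimension is $hP\ge n$. Fix any linear injection $\mathbb R^n\to\mathcal P$.

> **Algorithm 1**
>
> **1. Data sketching at agent $j$**
>
> 1.1 *Shared compression.* Read $D_j$ as the coefficients of a univariate polynomial and keep its first $n$ Taylor coefficients at $\omega$. Let $f_j\in\mathcal P$ be the image of this vector.
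>
> 1.2 *Private compression.* Draw independent standard normal $z_{j0},\dots,z_{jr}$. Send the coefficients of the polynomials $f_j(z_{jk},\cdot)$.
>
> 1.3 *Column sampling.* Draw an affine function $\ell_j$ on $\mathbb R^r$ with independent standard normal coefficients. With probability $\min\{1,m_1/N_2\}$, declare the column sampled and send the restrictions of $f_j$ to the hyperplanes $\ell_j(x)=0$ and $\ell_j(x)=1$.
>
> **2. Subspace learning**
>
> 2.1 For each set $\mathcal S$ of $r$ sampled indices, let $\ell=(\ell_i)_{i\in\mathcal S}$. Put $p_0=\ell^{-1}(0)$ and $p_k=\ell^{-1}(e_k)$ for $1\le k\le r$.
>
> 2.2 For each $j$, define $\Psi_{\mathcal S,j}f=(f(z_{jk},p_k))_{k=0}^r$. Say that $\mathcal S$ *covers* $j$ if $\Psi_{\mathcal S,j}f_j\in\operatorname{span}\{\Psi_{\mathcal S,j}f_i:i\in\mathcal S\}$.
>
> **Output:** a set $\mathcal S$ that covers the most indices, and the indices it does not cover.

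*Insight.* Any $r+1$ generic hyperplanes of $\mathbb R^{r+1}$ meet in a point. If $r+1$ agents choose hyperplanes privately, the central unit can evaluate all their polynomials at a common random point that none of them knows. Using two parallel hyperplanes per sampled column supplies enough such points to preserve rank.

**Assumption 1.** $\mathcal U$ contains more columns of $D$ than any other subspace of dimension at most $r$.

**Theorem 1 (Sufficient Condition).** *Suppose $D$ follows Data Model 1 and Assumption 1, and the sampled columns include $r$ independent inliers with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, Algorithm 1 outputs the indices of a basis of $\mathcal U$ and the set $\mathcal I$. Its cost is at most*
$$(r+1+22m_1)\,N_2\max\{1,n/N_2\}^{r/(r+1)}.$$

### B. Optimality

**Theorem 2 (Necessary Condition).** *If $N_2\ge r+K$, then*
$$M^\star\ge\frac{r+1}{64}\,N_2\,\Lambda^{r/(r+1)}.$$

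**Theorem 3 (Optimal Cost).** *Suppose $r,K\le N_2/4$, and either $s=0$ or $K\ge r$. Then, with absolute constants,*
$$M^\star=\Theta\big(rN_2\Lambda^{r/(r+1)}\big).$$

**Remark 1.** For $s=0$, a single possible outlier already forces the full cost. In the excluded case $s>0$, $K<r$, our two bounds differ by a factor $O(r/K)$.

## IV. Analysis of Algorithm 1

### A. Row compression

The two compression steps must preserve the linear dependencies that the decoder examines.

**Lemma 1.** *With probability at least $1-\delta$, the map of step 1.1 is injective on the column space of $D$.*

**Lemma 2.** *Fix $f_1,\dots,f_{N_2}\in\mathcal P$. Almost surely, for all $\mathcal S$ and $j$, the map $\Psi_{\mathcal S,j}$ is injective on $\operatorname{span}\{f_i:i\in\mathcal S\cup\{j\}\}$, and the decoder can compute its values on these $f_i$.*

### B. Random column sampling

The next lemma verifies the hypotheses of Theorem 1. Cases (b) and (c) correspond to the sparse and independent outlier models of [1].

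**Lemma 3.** *Assumption 1 holds, and the sample contains $r$ independent inliers with probability at least $1-\delta$, in each of these cases.*

*(a) The inliers are in general position, $r,K\le N_2/4$, $m_1=16r$ and $\delta=1/10$.*

*(b) $K<N_2/(r\mu_v)$ and $m_1=r\mu_v\log(r/\delta)$.*

*(c) Every set of at most $r+1$ outliers is linearly independent modulo $\mathcal U$, $r\mu_v<N_2$, and $m_1=r\mu_v\log(r/\delta)$.*

## V. Analysis of the Lower Bound

A small deviation in one column can be noticed only if it violates an exact linear relation among the observations. We therefore count relations.

### A. Relations among subspaces

Let $A_1,\dots,A_{N_2}$ be subspaces of a finite-dimensional real vector space, and let $\theta_1,\dots,\theta_{N_2}$ be distinct reals. For $k\ge0$ and $x\notin\{\theta_i\}$, define
$$R_k=\Big\{(a_i)_i:\ a_i\in A_i,\ \ \sum_i\theta_i^{\,l}a_i=0\ \text{ for }0\le l<k\Big\},$$
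$$T_j^k=\{a_j:a\in R_k\},\qquad G_k(x)=\Big\{\sum_i\frac{a_i}{x-\theta_i}:a\in R_k\Big\}.$$
Let $G_k^{-j}$ be defined like $G_k$ with agent $j$ removed. In the application, $A_j$ is the row space of $\Phi_j$, and $T_j^r$ consists of the functionals of column $j$ that can be checked against the other columns.

**Lemma 4.** *For every $k\ge0$,*
$$T_j^{k+1}\subseteq A_j\cap G_k^{-j}(\theta_j)\qquad\text{and}\qquad(k+1)\dim G_k(x)\le\sum_j\dim T_j^k .$$

### B. Independent random subspaces

Now let the $A_j$ be independent random subspaces with $\sum_j\mathbb E\dim A_j\le M$. Let the $\theta_j$ be i.i.d. with a density, independent of the $A_j$.

**Lemma 5.** *If $\sum_j\mathbb E\dim(A_j\cap E)\le\sigma\dim E$ for every fixed subspace $E$, then*
$$\sum_j\mathbb E\dim T_j^r\le M\,\frac{\sigma^r}{r!}.$$

For comparison, suppose each agent observes each coordinate independently with probability $\sigma/N_2$. An observed coordinate can be checked exactly when at least $r$ other agents observe it. For small $\sigma$ and large $N_2$, this has probability about $\sigma^r/r!$. Lemma 5 says that no algebraic construction satisfying its hypothesis does better.

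The hypothesis can be removed by discarding one fixed subspace.

**Lemma 6.** *For arbitrary independent $A_j$ as above and any $\sigma>0$, there is a non-random subspace $F$ with $\dim F\le M/\sigma$ such that*
$$\sum_j\mathbb P(T_j^r\not\subseteq F)\le M\sigma^r/r!.$$

Theorem 2 follows by perturbing a column in a direction orthogonal to $F$.

## VI. Shared versus Private Embedding and Complexity Analysis

Let $N_1\gg N_2$ and $s=0$. Compared with the $\Theta(rN_1)$ degrees of freedom of $L$, optimal outlier identification saves a factor of order $(N_1/N_2)^{1/(r+1)}$. This factor is bounded once $r\ge\log_2(N_1/N_2)$. From that rank on, finding one outlier costs as much, in order, as describing the whole subspace.

With $K\ge r$, the cost $O(rN_2)$ is attainable exactly when $s\ge\log_2(KN_1/N_2)-O(1)$. The first $\log_2K$ bits do not help because different outliers can target different seeds.

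An agent's private choices are described by $2r+2$ numbers, so transmitting them does not change the order of the cost. The decoder examines at most $m_1^r/r!$ sets in expectation, each with polynomially many exact arithmetic operations. In case (a) of Lemma 3 this is at most $(16e)^r$ sets, which is polynomial in $N_1$ throughout the range $r\le\log_2(N_1/N_2)$.

## VII. Noisy Data

The proof of Theorem 2 uses outliers arbitrarily close to $\mathcal U$. We now show that the exponent does not depend on this limit.

**Data Model 2.** Let $\epsilon\in(0,1]$ and $\nu>0$. Let $0\prec\Sigma\preceq I$ have at least $N_1/2$ eigenvalues equal to $1$. Let $X\in\mathbb R^{N_1\times r}$, $b_j\in\mathbb R^r$ and $w,g_j\in\mathbb R^{N_1}$ have independent standard normal entries, and set
$$D_j=\Sigma^{1/2}Xb_j+\nu g_j .$$
Draw a uniform index $J$. With probability $1/2$, replace $Xb_J$ by $\sqrt{1-\epsilon^2}\,Xb_J+\epsilon\|b_J\|w$.

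For $N_1\gg r$, the columns of $\Sigma^{1/2}[X,w]$ are nearly orthogonal and of nearly equal length. Before noise is added, the outlier therefore makes an angle of about $\arcsin\epsilon$ with the inlier subspace.

**Theorem 4 (Necessary Condition, Noisy Data).** *There is $c_r>0$, depending only on $r$, with the following property. Fix $\epsilon$ and $\nu$. Suppose a design with $s=0$ and cost $M$, when told $J$, decides whether the replacement occurred with probability at least $3/4$ for every admissible $\Sigma$. Then*
$$M\ge c_r\min\Big\{N_1^{\frac r{r+1}}N_2^{\frac1{r+1}},\ \ \sqrt{N_1N_2}\;\epsilon^{-\frac{r-1}{r+1}}\Big\}.$$

The first term is the minimum whenever $\epsilon\le\sqrt{N_2/N_1}$. For $N_1\ge N_2$, the bound is at least $c_r\sqrt{N_1N_2}$ at every angle and every positive noise level. We do not claim that the dependence on $\epsilon$ is optimal.

## VIII. Appendix

**Proof of Lemma 1.** If $n=N_1$, the Taylor map is invertible. Otherwise, regard the column space of $D$ as a space of polynomials. It has dimension at most $t$. The Wronskian of a basis is a non-zero polynomial of degree at most $tN_1$, and a change of basis only rescales it.

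If injectivity fails at $\omega$, some non-zero member vanishes there to order at least $n$. Including that member in the basis shows that the Wronskian vanishes at $\omega$ to order at least $n-t+1$. Hence at most $tN_1/(n-t+1)\le\delta2^s$ seeds fail. ∎

**Proof of Lemma 2.** It suffices to fix $\mathcal S$ and $j$. The affine map $\ell$ is almost surely invertible. For $i\in\mathcal S$ we have $\ell_i(p_k)\in\{0,1\}$, so step 1.3 supplies $f_i(z_{jk},p_k)$. Step 1.2 supplies $f_j(z_{jk},p_k)$.

The map $\ell\mapsto(p_0,\dots,p_r)$ is a diffeomorphism from invertible affine maps onto affinely independent tuples. Thus the $r+1$ points $(z_{jk},p_k)$ have a joint density.

On a space of polynomials of dimension at most $r+1$, evaluation at some $r+1$ points is injective: choose each point to reduce the remaining kernel. A maximal minor of the evaluation matrix is therefore a non-zero polynomial in the points, and it is almost surely non-zero. ∎

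**Proof of Lemma 3.** Let $\mathcal V\ne\mathcal U$ have dimension at most $r$, and put $i=r-\dim(\mathcal U\cap\mathcal V)\ge1$. The sampling claims are trivial if $m_1\ge N_2$, so for those we assume $m_1<N_2$.

(a) The space $\mathcal V$ contains at most $r-1+K<N_2-K$ columns. The number of sampled inliers has mean $m\ge12r$ and variance at most $m$. By Chebyshev's inequality, it is below $r$ with probability at most $m/(m-r)^2\le12/121<1/10$.

(b), (c) Write $L_j=Qv_j$, where $v_j=V^Te_j$ and $Q$ has full column rank. Let $\Pi$ project onto the orthogonal complement of $\{v:Qv\in\mathcal V\}$. Then $\sum_j\|\Pi v_j\|^2=i$, and only inliers outside $\mathcal V$ contribute. So $\mathcal V$ misses at least $iN_2/(r\mu_v)$ inliers. It contains at most $K$ outliers in case (b) and at most $i$ in case (c). This gives Assumption 1.

The matrix Chernoff bound [18] implies that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with mean $pI$, is singular with probability at most $re^{-p/R}$. Apply it to the sum of the sampled $v_jv_j^T$, with $p=m_1/N_2$ and $R=r\mu_v/N_2$. ∎

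**Proof of Lemma 4.** Let $a\in R_{k+1}$ and put $a_i'=(\theta_i-\theta_j)a_i$. Then $a'\in R_k$, $a_j'=0$, and
$$\sum_{i\ne j}\frac{a_i'}{\theta_j-\theta_i}=-\sum_{i\ne j}a_i=a_j .$$
This proves the inclusion.

Let $\mathcal T$ be the space of vector-valued rational functions that vanish at infinity and whose only poles are simple poles at the $\theta_i$, with residues in $T_i^k$. By partial fractions, $\dim\mathcal T=\sum_i\dim T_i^k$.

For $a\in R_k$, the function $\varphi_a(z)=\sum_ia_i/(z-\theta_i)$ has the expansion
$$\varphi_a(z)=\sum_{l\ge0}z^{-l-1}\sum_i\theta_i^{\,l}a_i=O(z^{-k-1})$$
at infinity. Hence $(z-x)^l\varphi_a\in\mathcal T$ for $0\le l\le k$.

Choose such functions $\varphi_1,\dots,\varphi_d$ whose values at $x$ form a basis of $G_k(x)$. The $(k+1)d$ functions $(z-x)^l\varphi_m$ are linearly independent. Indeed, in a non-trivial combination, the smallest $l$ that occurs gives a non-zero Taylor coefficient of order $l$ at $x$. ∎

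**Proof of Lemma 5.** Put $\tau_k=\sum_j\mathbb E\dim T_j^k$, so that $\tau_0\le M$. Let $(A_j')_j$ be an independent copy of $(A_j)_j$, and let $x$ be a further independent copy of $\theta_1$.

The pairs $(A_j,\theta_j)$ and $(A_j',x)$ have the same law, and each is independent of $(A_i,\theta_i)_{i\ne j}$. By Lemma 4,
$$\mathbb E\dim T_j^{k+1}\le\mathbb E\dim\big(A_j'\cap G_k^{-j}(x)\big)\le\mathbb E\dim\big(A_j'\cap G_k(x)\big).$$
The space $G_k(x)$ does not depend on $j$ and is independent of $(A_j')_j$. Condition on it, sum over $j$, and use the hypothesis followed by Lemma 4:
$$\tau_{k+1}\le\sigma\,\mathbb E\dim G_k(x)\le\frac{\sigma}{k+1}\,\tau_k .$$
Iterating from $k=0$ to $k=r-1$ proves the claim. ∎

**Proof of Lemma 6.** Let $F$ maximize
$$q(F)=\sum_j\mathbb E\dim(A_j\cap F)-\sigma\dim F .$$
A maximizer exists because, by Fatou's lemma, $q$ is upper semicontinuous on each compact Grassmannian. From $q(F)\ge q(\{0\})=0$ we get $\dim F\le M/\sigma$.

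Let $\bar A_j=(A_j+F)/F$. For $E\supseteq F$,
$$\dim(\bar A_j\cap E/F)=\dim(A_j\cap E)-\dim(A_j\cap F).$$
Thus $q(E)\le q(F)$ is the hypothesis of Lemma 5 for the $\bar A_j$. A relation among the $A_j$ projects to a relation among the $\bar A_j$, so $T_j^r\not\subseteq F$ implies $\dim\bar T_j^r\ge1$. Lemma 5 completes the proof. ∎

**Proof of Theorem 1.** On the events of Lemmas 1 and 2, $\mathcal S$ covers $j$ exactly when $D_j\in\operatorname{span}\{D_i:i\in\mathcal S\}$. If some sampled set spans $\mathcal U$, Assumption 1 forces every maximizing set to span $\mathcal U$. The failure probability is thus at most $2\delta$.

For the cost, note that $P=1$ if $u=1$, and $P\le(eu)^r\le\rho^r$ otherwise. In both cases $P\le\rho^r\le n$, so $hP\le2n$. Step 1.2 uses $(r+1)P\le(r+1)\rho^r$ observations per column.

A restriction to a hyperplane in step 1.3 has $h\binom{ru-1}{r-1}=hP/u$ coefficients. Since $u\ge\rho/(2e)$ and $n\le N_2\rho^{r+1}$, each sampled column uses at most $4n/u\le8eN_2\rho^r<22N_2\rho^r$ further observations. The expected number of sampled columns is at most $m_1$. ∎

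**Proof of Theorem 2.** Consider a successful design of finite cost $M$. It also succeeds with probability at least $3/4$ on any random admissible input that is independent of its coins. Let $X\in\mathbb R^{N_1\times r}$ be standard Gaussian. A fixed non-zero vector almost surely lies outside its column space.

*Step 1: $M\ge(r+1)N_2/2$.* Let $D_i=Xb_i$ with independent standard Gaussian $b_i$. Add $\epsilon\beta v$ to a uniform column $j$, where $v\ne0$ is fixed and $\beta$ is a fair bit.

If $\Phi_j$ has at most $r$ rows, then $\Phi_jX$ and $\Phi_j$ almost surely have the same range, so $\Phi_jv=\Phi_jX\Delta$ for some vector $\Delta$. Condition on everything except $b_j$ and $\beta$. Setting $\beta=1$ has the same effect on the observations as shifting $b_j$ by $\epsilon\Delta$. The total variation distance caused by this shift tends to $0$ with $\epsilon$.

By dominated convergence, $\frac34\le\frac12+\frac12\mathbb P(\Phi_j\text{ has more than }r\text{ rows})$. This proves the claim.

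*Step 2: choice of directions.* Put $Q=\lceil2^s/K\rceil$ and $\sigma=8MQ/N_1$. Split the seeds into $K$ possibly empty classes of size at most $Q$. Call a seed *good* if the conditional cost given that seed is at most $4M$. At least $3/4$ of the seeds are good.

For each good seed, apply Lemma 6 to the conditional laws of the row spaces $A_j$ of the $\Phi_j$. This gives $F_\omega$ of dimension at most $4M/\sigma=N_1/(2Q)$. For each class $k$ we can therefore fix $v_k\ne0$ orthogonal to $F_\omega$ for all good $\omega$ in that class.

*Step 3: the hard input.* Draw i.i.d. $\theta_i$ with a density, and let $b_i=(1,\theta_i,\dots,\theta_i^{r-1})^T$. Draw uniform distinct indices $j_1,\dots,j_K$ and independent fair bits $\beta_1,\dots,\beta_K$. Start from $D_i=Xb_i$ and add $\epsilon\beta_kv_k$ to column $j_k$. Almost surely the input is admissible, with $\mathcal I=\{j_k:\beta_k=1\}$.

Let $k$ be the class of the actual seed, and write $j=j_k$. Condition on everything except $X$ and $\beta_k$. Consider the linear map $\Delta\mapsto(\Phi_i\Delta b_i)_i$ on $\mathbb R^{N_1\times r}$. A tuple $(w_i)_i$ is orthogonal to its range exactly when $(\Phi_i^Tw_i)_i\in R_r$. Consequently, if $v_k\perp T_j^r$, there is a $\Delta$ with
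$$\Phi_j\Delta b_j=\Phi_jv_k,\qquad\Phi_i\Delta b_i=0\quad(i\ne j).$$
Setting $\beta_k=1$ then has the same effect as shifting $X$ by $\epsilon\Delta$. Letting $\epsilon\to0$ as in Step 1 gives $\mathbb P(v_k\not\perp T_j^r)\ge\frac12$.

*Step 4: counting.* The index $j$ is uniform and independent of the seed, the matrices and the $\theta_i$. By Lemma 6,
$$\frac12\le\frac14+\frac{4M\sigma^r}{r!\,N_2},\qquad\text{so}\qquad M^{r+1}\ge\frac{r!\,N_2}{16}\Big(\frac{N_1}{8Q}\Big)^r .$$
We have $1/Q\ge\frac12\min\{1,K2^{-s}\}$. Also $r!\ge((r+1)/4)^{r+1}$, since $m!\ge(m/e)^m$ and $e\,m^{1/m}<4$ for all $m\geq1$. Therefore
$$M\ge\frac{r+1}{64}\,N_2\Big(\frac{N_1}{N_2}\min\{1,K2^{-s}\}\Big)^{r/(r+1)}.$$
Together with Step 1, this proves the theorem. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2. Theorem 1 and Lemma 3(a) give success probability at least $4/5$ with $m_1=16r$. If $2^s\le K$, which includes $s=0$, then $n/N_2\le N_1/N_2\le\Lambda$. Otherwise $K\ge r$, so $t\le2K$ and
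$$\frac n{N_2}\le\frac{t+1}{N_2}+\frac{20KN_1}{2^sN_2}\le21\Lambda .\qquad∎$$

**Proof of Theorem 4.** We may assume that each $\Phi_j$ has orthonormal rows, and clearly $M>0$. Put $\sigma=2M/N_1$. The argument is a quantitative version of Lemmas 5 and 6.

*Step 1: choice of $\Sigma$.* Let $\Sigma$ minimize
$$\sum_j\mathbb E\log\det(\nu^2I+\Phi_j\Sigma\Phi_j^T)-\sigma\log\det\Sigma\qquad\text{over }0\prec\Sigma\preceq I .$$
The first term is bounded and the second diverges near singular matrices, so a minimizer exists. Define
$$B_j=\Phi_j\Sigma^{1/2},\qquad W_j=(\nu^2I+B_jB_j^T)^{-1/2}B_j,\qquad\Pi=\sum_j\mathbb E\,W_j^TW_j .$$
Each $W_j$ is a contraction, so $\operatorname{tr}\Pi\le M$.

Along $\Sigma^{1/2}(I+\lambda Z)\Sigma^{1/2}$, the objective has derivative $\operatorname{tr}((\Pi-\sigma I)Z)$ at $\lambda=0$. Every $Z\preceq0$ is a feasible direction, so $\Pi\preceq\sigma I$. The projector $Z$ onto the eigenspaces of $\Sigma$ with eigenvalue below $1$ is also feasible. Thus $\sigma\operatorname{rank}Z\le M$, that is, $\operatorname{rank}Z\le N_1/2$. Hence $\Sigma$ is admissible.

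*Step 2: predicting one column from the others.* Let *model $k$* have no outlier and keep only the first $k$ columns of $X$ and the first $k$ entries $b_j^{(k)}$ of each $b_j$. All covariances below are conditional on the $\Phi_j$ and $b_j$.

Let $\Omega_k$ be the covariance of the stacked observations in model $k$, with $\Omega_0=\nu^2I$. Let $H_k$ stack the matrices $b_{jk}B_j$, and put $Y_k=H_k^T\Omega_{k-1}^{-1}H_k$. In model $k$, the posterior covariance of $Xe_k$ is $(I+Y_k)^{-1}$. Removing agent $j$ gives a matrix $Y_k^{-j}\preceq Y_k$.

Still in model $k$, let $I-\Gamma_j$ be the posterior covariance of $Xb_j^{(k)}/\|b_j^{(k)}\|$ given the other agents' observations. By rotational invariance, $\Gamma_j$ is independent of $(\Phi_j,b_j)$ and has the law of $I-(I+Y_k^{-j})^{-1}$. Put $\Theta_j=W_j\Gamma_jW_j^T$, and for $\eta\in(0,1]$ define
$$\phi_\eta(y)=\frac{\eta y}{1+\eta y},\qquad\psi_\eta(x)=\phi_\eta\Big(\frac x{1-x}\Big),\qquad\xi_k(\eta)=\mathbb E\operatorname{tr}\phi_\eta(Y_k).$$

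The function $\psi_\eta(x)=\eta x/(1-(1-\eta)x)$ is convex and vanishes at $0$. Jensen's inequality, applied to each eigenvector of $\Theta_j$, gives $\operatorname{tr}\psi_\eta(\Theta_j)\le\operatorname{tr}(W_j^TW_j\psi_\eta(\Gamma_j))$. Since $\phi_\eta$ is operator monotone, $\mathbb E\psi_\eta(\Gamma_j)\preceq\mathbb E\phi_\eta(Y_k)$. Independence and $\Pi\preceq\sigma I$ now yield
$$\sum_j\mathbb E\operatorname{tr}\psi_\eta(\Theta_j)\le\sigma\,\xi_k(\eta).\tag{1}$$

*Step 3: recursion on the rank.* The $j$th diagonal block of $\Omega_k^{-1}$ is the inverse of the conditional covariance
$$S_j=\nu^2I+\|b_j^{(k)}\|^2B_j(I-\Gamma_j)B_j^T .$$
Averaging $Y_{k+1}$ over the entries $b_{j,k+1}$ therefore gives
$$\sum_jB_j^TS_j^{-1}B_j\preceq\sum_j\kappa_jW_j^T(I-\Theta_j)^{-1}W_j,\qquad\kappa_j=\max\{1,\|b_j^{(k)}\|^{-2}\}.$$
On positive semidefinite matrices, $\operatorname{tr}\phi_\eta$ is concave, monotone and subadditive. As the $W_j$ are contractions,
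$$\xi_{k+1}(\eta)\le\sum_j\mathbb E\operatorname{tr}\phi_\eta\big(\kappa_j(I-\Theta_j)^{-1}\big).$$

For $\eta'=\min\{1,\eta\kappa\}$ we have $\phi_\eta(\kappa/(1-x))\le\eta'+\psi_{\eta'}(x)$. Each $\kappa_j$ is independent of $(\Phi_j,\Theta_j)$, and all have the same law. With $\kappa$ drawn from that law, (1) gives
$$\xi_{k+1}(\eta)\le\mathbb E\big[M\eta'+\sigma\xi_k(\eta')\big].\tag{2}$$

We claim that, with constants $C_k$ depending only on $k$,
$$\xi_k(\eta)\le C_kM\big(\sigma^{k-1}+\eta^{(k-1)/(k+1)}\big).\tag{3}$$
For $k=1$ this holds because $\xi_1\le\mathbb E\operatorname{rank}Y_1\le M$. For the inductive step, substitute (3) into (2) and use
$$\sigma(\eta')^{(k-1)/(k+1)}\le\sigma^k+(\eta')^{k/(k+1)}.$$
Both $\eta'$ and $(\eta')^{k/(k+1)}$ are at most $(\eta\kappa)^{k/(k+2)}$. Finally, $\mathbb E\kappa^{k/(k+2)}$ is finite because $2k/(k+2)<k$. This proves (3).

*Step 4: the test.* Take $k=r$, and condition on $J=j$ and all $\Phi_i,b_i$. The other agents' observations have the same law under both hypotheses.

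Given those observations, an inlier's sketch has law $\mathcal N(m,S_j)$, where $m\sim\mathcal N(0,\Xi)$ and $\Xi=\|b_j\|^2B_j\Gamma_jB_j^T$. An outlier's sketch has law $\mathcal N(\sqrt{1-\epsilon^2}\,m,\ S_j+\epsilon^2\Xi)$. So $m$ and the sketch together form a sufficient statistic.

Whiten $S_j$ and diagonalize $\Xi$. The test splits into independent coordinates, one for each eigenvalue $\zeta$ of $S_j^{-1}\Xi$. In that coordinate the Kullback–Leibler divergence is
$$\frac12\Big[\log(1+\epsilon^2\zeta)+\frac{1+(1-\sqrt{1-\epsilon^2})^2\zeta}{1+\epsilon^2\zeta}-1\Big]\le\frac{\epsilon^2\zeta}2 .$$
Its squared Hellinger distance $1-\int\sqrt{pq}$ is thus at most $\min\{1,\epsilon^2\zeta\}\le2\phi_{\epsilon^2}(\zeta)$. This quantity is subadditive over products, and twice it bounds the squared total variation distance.

By the min–max principle, the $\zeta$ are at most $\max\{1,\|b_j\|^2\}$ times the corresponding eigenvalues of $\Theta_j(I-\Theta_j)^{-1}$. The conditional total variation distance therefore satisfies
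$$\mathrm{TV}_j^2\le4\max\{1,\|b_j\|^2\}\operatorname{tr}\psi_{\epsilon^2}(\Theta_j).$$

Success probability $3/4$ requires $\mathbb E\,\mathrm{TV}_J^2\ge1/4$. Using the independence of $b_j$ and $\Theta_j$, followed by (1) and (3), we obtain
$$N_2\le16(r+1)C_r\,M\big(\sigma^r+\sigma\epsilon^{2(r-1)/(r+1)}\big).$$
One of the two terms on the right is at least $N_2/2$. Substituting $\sigma=2M/N_1$ proves the theorem. ∎
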